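# Soft Feature Matching: Stationary Subspace Analysis in Polynomial Time with Few Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Stationary subspace analysis seeks the $r$ linear features of a $d$-dimensional signal whose covariance is the same in every environment. About $2d/r$ generic environments determine these features. However, if their correlation with the remaining features may change, known efficient methods with guarantees need on the order of $d^2$ covariance matrices, even for $r=d/10$. We give a polynomial-time algorithm that reaches any constant accuracy with $O((d/r)^2\log d)$ environments. It assumes only a second-moment diversity condition, and the correlations may be adversarial. The algorithm is a convex counterpart of the iterative feature matching of Chen et al. (2021). For covariances smoothed by Gaussian noise, we obtain exact recovery with $O((d/r)^2)$ environments. The exponent $2$ is optimal for $r\ge\sqrt d$ under the planted clique conjecture, and an unconditional bound for low-degree polynomials gives the same exponent for all $r\le d/3$.

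## 1 Introduction

Stationary subspace analysis (SSA) separates a multivariate signal into a part whose distribution stays fixed and a part that drifts (von Bünau et al., 2009). For example, an EEG recording mixes stable brain activity with artifacts that change between sessions. The data are divided into epochs, which we call *environments*. The task is to find $r$ linear features of the $d$ channels that have the same covariance in all of them. The covariance *between* stationary and non-stationary sources is allowed to change, and this is what makes the problem difficult.

Identifiability is well understood: about $2d/r$ generic environments suffice (Király and Larsen, 2014). Algorithmic guarantees are much weaker. The original method optimizes a non-convex objective. The eigenvalue method of Hara et al. (2012) is exact when the cross-covariances are constant. The algebraic method of Király et al. (2012) handles changing cross-covariances, but uses about $(d^2-r^2)/2$ environments. For $r=d/10$, this leaves a gap between a constant and $d^2$. To our knowledge, it has remained open how many environments an efficient algorithm needs.

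We approach this question through an idea from domain generalization. Chen et al. (2021) proposed *iterative feature matching* (IFM). In each round, IFM keeps the largest subspace on which a fresh group of environments has equal covariances. The invariant features always survive, while fresh randomness removes a constant fraction of the spurious dimensions, so logarithmically many rounds suffice. IFM does not apply directly to SSA, for two reasons. Each round solves a non-convex problem. Moreover, the invariant features survive only because they are assumed uncorrelated with the spurious ones.

In this paper we remove both obstacles. Under a diversity condition on the non-stationary sources alone, our algorithm runs in polynomial time and needs $O((d/r)^2\log d)$ environments (Theorem 4.1). This is logarithmic whenever a constant fraction of the sources is stationary. Under Gaussian smoothing, a related semidefinite program is exact with $O((d/r)^2)$ environments (Theorem 4.2). We complement these results with two lower bounds (Theorems 4.3 and 4.4). In particular, under the planted clique conjecture, $r=d^{1/2}$ is the threshold at which efficient recovery from sublinearly many environments becomes possible.

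The main idea is to replace the subspace maintained by IFM with a *distribution* over linear featurizers, stored through its second moment. Matching covariances on average is then a linear constraint, and a partition function takes over the role of the dimension. Every fresh environment shrinks the partition function by a factor that depends on how many spurious dimensions are in use. The weight of the true featurizer never changes. The partition function starts below $d^2$ and cannot fall below $1$, so few rounds can use many spurious dimensions.

### 1.1 Additional related works

**Recovering invariant subspaces.** Chen et al. (2021) and Wang et al. (2022) give spectral algorithms that need $O(1)$ environments when the two groups of features are uncorrelated given the label. Gu et al. (2025) prove worst-case hardness of invariant causal prediction. Zhou et al. (2026) derive conditional hardness of invariant subspace recovery from sparse recovery. Over finite fields, finding a subspace on which several quadratic forms vanish is the key recovery problem for Oil and Vinegar signatures. Linear algebra solves it when $r$ is about $d/2$ or larger (Kipnis and Shamir, 1998).

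**Tools.** Our update is an instance of matrix multiplicative weights (Tsuda et al., 2005; Arora and Kale, 2007). Its direction is the symmetric logarithmic derivative of quantum estimation theory (Helstrom, 1967). The relaxation is in the spirit of the Lovász number of a non-commutative graph (Duan et al., 2013), and Theorem 4.2 parallels the semirandom clique algorithm of Feige and Krauthgamer (2000). The lower bounds adapt vertex blow-ups from planted clique reductions (Hajek et al., 2015; Brennan et al., 2018) and quiet planting (Bandeira et al., 2021).

## 2 Preliminaries

Let $\mathbb S$ be the space of real symmetric $d\times d$ matrices, with $\langle A,B\rangle=\operatorname{tr}(AB)$. We write $\|\cdot\|$ for the operator norm and $\operatorname{Tr}$ for the trace of an operator on $\mathbb S$. The letter $C$ denotes absolute constants. If $Q$ is an orthogonal projection and $\{F_k\}$ is an orthonormal basis of $Q\mathbb SQ$, then every $d\times d$ matrix $B$ satisfies

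$$\sum_k F_kBF_k=\tfrac12\big(QB^\top Q+\operatorname{tr}(QB)\,Q\big). \tag{2.1}$$

### 2.1 Stationary subspace analysis

We observe $X=SZ$ in environments $e=0,\dots,T$, where $S$ is unknown and invertible. The first $r<d$ coordinates of $Z$ have the same covariance in every environment. Let $\Sigma_e\succ0$ be the covariance of $X$, and put

$$\Delta_e=c_e\big(\Sigma_0^{-1/2}\Sigma_e\Sigma_0^{-1/2}-I\big),\qquad e=1,\dots,T,$$

where the $c_e>0$ are normalizing constants. In these whitened coordinates the stationary features form an $r$-dimensional subspace $V$. Its projection $\Pi$ satisfies

$$\Pi\Delta_e\Pi=0\quad\text{for all }e. \tag{2.2}$$

Conversely, any symmetric matrices satisfying (2.2) arise from such a model. We write $\Pi^\perp=I-\Pi$ and call $V^\perp$ the *spurious* subspace. Given $r$ and the $\Delta_e$, the goal is to output a rank-$r$ projection $\widehat\Pi$ with small error

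$$\operatorname{err}(\widehat\Pi)=\frac{\|\widehat\Pi-\Pi\|_F^2}{2r}=1-\frac{\langle\widehat\Pi,\Pi\rangle}{r}.$$

We use only covariances. Generically varying means would give one linear equation per environment, and would determine $V$ on their own once $T\ge d-r$.

### 2.2 Baseline algorithms

*Exhaustive search* solves (2.2) directly. The $r$-dimensional subspaces meeting $V$ in dimension $r-j$ form a manifold of dimension $j(d-j)$. Vanishing on one of them imposes $j(2r-j+1)/2>jr/2$ further linear conditions on each $\Delta_e$. Hence $V$ is generically the only solution when $T\ge 2d/r$.

*Linearization* waits until the $\Delta_e$ span all quadratic forms vanishing on $V$. This requires $T\ge\binom{d+1}2-\binom{r+1}2$.

The *spectral method* returns the bottom $r$ eigenvectors of $\sum_e\Delta_e^2$. It relies on $\Delta_e\Pi$ being small. With large changes in the cross-covariances, $V$ can instead be the top eigenspace.

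## 3 Problem setup

Environments arrive in sequence and may depend on the past. The learner sees estimates $\widehat\Delta_e\in\mathbb S$ with $\|\widehat\Delta_e\|\le1$. With infinite samples, $\widehat\Delta_e=\Delta_e$. Let $\mathcal F_e$ be the history of the matrices and their estimates through environment $e$.

**Assumption 3.1 (Diverse environments).** Each $\Delta_e$ satisfies (2.2) and $\|\Delta_e\|\le1$. For some $\sigma\in(0,1]$ and all $A\in\mathbb S$,

$$\mathbb E\big[\langle A,\Delta_e\rangle^2\mid\mathcal F_{e-1}\big]\ \ge\ \frac{\sigma^2}{d}\,\|\Pi^\perp A\Pi^\perp\|_F^2 .$$

The factor $1/d$ is the entry variance of a random matrix with bounded norm. For instance, let $r\le d/2$. The condition holds, up to constants, if the spurious block contains an independent Wigner or square Wishart summand of norm about $\sigma$. The latter is the type of smoothing used by Chen et al. (2021). All other parts of $\Delta_e$, including the cross-covariances, can be arbitrary matrices of bounded norm. The condition also permits very sparse changes, as in Appendix A.1.

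For exact recovery we smooth the cross-covariances as well. We call $G\in\mathbb S$ a *GOE matrix* if it is centered Gaussian with $\operatorname{Var}\langle A,G\rangle=\|A\|_F^2/d$.

**Assumption 3.2 (Smoothed environments).** We have $\Delta_e=\overline\Delta_e+\sigma W_e$ with $\sigma\in(0,1]$. The matrices $\overline\Delta_e\in\mathbb S$ are fixed and arbitrary subject to $\Pi\overline\Delta_e\Pi=0$ and $\|\overline\Delta_e\|\le1$. The noise is $W_e=G_e-\Pi G_e\Pi$ for independent GOE matrices $G_e$.

## 4 Main results

We first describe the algorithm and its guarantee, and then turn to lower bounds.

### 4.1 Soft feature matching algorithm

A *soft featurizer* is a positive semidefinite operator $\mathcal J$ on $\mathbb S$ with $\operatorname{Tr}\mathcal J=1$. It describes a random matrix $P\in\mathbb S$ with $\|P\|_F=1$: choose an eigenvector of $\mathcal J$ with probability equal to its eigenvalue. We write $\mathbb E_{\mathcal J}$ for this expectation and define

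$$\Psi(A)=\mathbb E_{\mathcal J}[PAP],\qquad \Omega=\Psi(I),\qquad \dim\mathcal J=\mathbb E_{\mathcal J}(\operatorname{tr}P)^2,\qquad \operatorname{spu}\mathcal J=\mathbb E_{\mathcal J}\langle P,\Pi^\perp\rangle^2 .$$

All four are linear in $\mathcal J$, and $\operatorname{tr}\Omega=1$. The matrix $\Psi(\Delta_e)$ is the average change in feature covariance in environment $e$. If $P=Q/\sqrt k$ for a rank-$k$ projection $Q$, then $\dim\mathcal J=k$. If the range of $Q$ also lies in $V^\perp$, then $\operatorname{spu}\mathcal J=k$. We therefore call $\operatorname{spu}\mathcal J$ the *spurious dimension*.

Let $\mathcal D(P)=(\operatorname{tr}P)I$, so that $\dim\mathcal J=\operatorname{Tr}(\mathcal J\mathcal D)$. The algorithm alternates between restoring the dimension and matching one fresh environment.

---

**Algorithm 1: Soft Feature Matching (SFM)**

**Input:** dimension $r$, tolerance $\gamma\in(0,1)$, matrices $\widehat\Delta_1,\dots,\widehat\Delta_T$.

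Throughout, $\mathcal J=e^{\mathcal H}/\operatorname{Tr}e^{\mathcal H}$ for the current operator $\mathcal H$ on $\mathbb S$.

1. Set $\mathcal H\leftarrow0$.
2. For $t=1,\dots,T$:
   - *(Dimension steps.)* While $\dim\mathcal J<(1-\gamma)r$, set $\mathcal H\leftarrow\mathcal H+\frac{\gamma}{2d}(\mathcal D-r\,\mathrm{Id})$.
   - Record $\mathcal J_t\leftarrow\mathcal J$. With $\Psi,\Omega$ defined by $\mathcal J_t$, solve $\Omega L_t+L_t\Omega=2\Psi(\widehat\Delta_t)$.
   - *(Matching step.)* Set $\mathcal H\leftarrow\mathcal H-\frac12\mathcal M_t$, where $\mathcal M_t(P)=\frac12(L_tP\widehat\Delta_t+\widehat\Delta_tPL_t)$.
3. Let $\widehat P\in\mathbb S$ be a top unit eigenvector of $\overline{\mathcal J}=\frac1T\sum_t\mathcal J_t$.
4. Return the projection $\widehat\Pi$ onto the $r$ eigenvectors of $\widehat P$ with the largest absolute eigenvalues.

---

**Theorem 4.1 (SFM upper bound).** *Let $\varepsilon,\delta\in(0,1)$, $\gamma=\varepsilon/32$ and $\kappa=(\sigma\gamma^2r/d)^2$. Suppose Assumption 3.1 holds and*

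$$T\ \ge\ \frac{128\log(d/\delta)}{\kappa}=\frac{C}{\sigma^2\varepsilon^4}\Big(\frac dr\Big)^2\log\frac d\delta .$$

*Outside an event of probability at most $\delta$, SFM returns $\widehat\Pi$ with $\operatorname{err}(\widehat\Pi)\le\varepsilon$ whenever $\max_e\|\widehat\Delta_e-\Delta_e\|\le\kappa/64$. It always stops after $\operatorname{poly}(d,T,1/\varepsilon)$ steps.*

Each step consists of standard linear algebra on matrices of order at most $d^2$. The tolerance $\kappa/64$ is inverse polynomial, so for Gaussian data with $\Sigma_e\preceq2\Sigma_0$ and $c_e=1$, polynomially many samples per environment suffice.

Under Gaussian smoothing, all environments can be matched at once. This removes both the error and the logarithm.

**Theorem 4.2 (Exact recovery).** *Suppose Assumption 3.2 holds and $T\ge C(d/(\sigma r))^2$. With probability at least $1-Ce^{-d}$, the polynomial-size semidefinite program (B.1) has a unique feasible point, and this point gives $\Pi$.*

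The program and the proof are in Appendix B.

### 4.2 Efficient algorithms need quadratically more environments

**A reduction from planted clique.** The planted clique conjecture states the following for every fixed $\beta\in(0,1/2)$. No randomized polynomial-time test distinguishes, with constant advantage, $G(N,1/2)$ from the same graph with a planted clique of size $N^{\beta+o(1)}$.

**Theorem 4.3 (Planted clique lower bound).** *Assume the planted clique conjecture, and fix $\alpha,c\in(0,1)$. There is a sequence of sizes with $r=d^{\alpha+o(1)}$ for which the following holds. No randomized polynomial-time algorithm using*

$$T\le\min\{d,\ (d/r)^{2-c}\}$$

*environments achieves error at most $1/2$ with probability $2/3$ on every i.i.d. instance of Assumption 3.1 with $\sigma=1/4$. This holds even when the $\Delta_e$ are given exactly.*

**Low-degree polynomials fail on smoothed environments.** The next result covers $r<\sqrt d$ and Gaussian smoothing. Let $r\le d/3$ and $a=r/(d-r)$. Draw $\Pi$ uniformly, and set

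$$M=\Pi-a\Pi^\perp,\qquad \mathcal K(A)=MAM .$$

Under the law $\mathbb P$, the $\Delta_e$ are independent centered Gaussians given $\Pi$, with covariance operator $(\mathrm{Id}-\mathcal K)/d$. Under $\mathbb Q$, they are independent GOE matrices.

Relative to the GOE, the stationary, cross and spurious blocks under $\mathbb P$ have variances $0$, $1+a$ and $1-a^2$. Thus $\mathbb P$ follows Assumption 3.2 with $\sigma^2=1-a^2\ge3/4$. Here $\overline\Delta_e$ is an independent Gaussian cross block, whose norm exceeds $1$ with probability $e^{-\Omega(d)}$.

When $T\ge2d/r$, the dimension count of Section 2.2 shows that (2.2) almost surely has no rank-$r$ solution under $\mathbb Q$. An algorithm for exact recovery therefore distinguishes the two laws.

**Theorem 4.4 (Low-degree lower bound).** *Let $1\le D\le\sqrt d/2$ and $T\le(d/(3rD))^2$. Every polynomial $f$ of degree at most $D$ in the entries of $\Delta_1,\dots,\Delta_T$ satisfies*

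$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\ \le\ \frac{3Dr\sqrt T}{d}\,\sqrt{\operatorname{Var}_{\mathbb Q}f}.$$

Polynomials of polylogarithmic degree thus need $(d/r)^2/\operatorname{polylog}(d)$ environments. This statement is unconditional, but it concerns a restricted class of tests, which does not always predict hardness (Jia and Vijayaraghavan, 2026). Both lower bounds are proved in Appendix A.

## 5 Proof of the main upper bound, Theorem 4.1

Write $P^*=\Pi/\sqrt r$ and $\eta=\max_e\|\widehat\Delta_e-\Delta_e\|\le2$. The main lemma states that the averaged featurizer has small spurious dimension.

**Lemma 5.1.** *Under Assumption 3.1, with probability at least $1-\delta$,*

$$(\operatorname{spu}\overline{\mathcal J})^2\le\frac{d^2}{\sigma^2}\Big(\frac{64\log(d/\delta)}{T}+32\eta\Big).$$

*Proof of Theorem 4.1.* The number of steps is bounded in Lemma 5.3 below. By Lemma 5.1 and the hypotheses, $\operatorname{spu}\overline{\mathcal J}\le\gamma^2r$. By construction, $\dim\overline{\mathcal J}\ge(1-\gamma)r$.

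Let $\phi=\langle P^*,\overline{\mathcal J}P^*\rangle$. Since $\operatorname{tr}P=\langle P,\Pi\rangle+\langle P,\Pi^\perp\rangle$, the triangle inequality in $L^2$ gives

$$\sqrt{(1-\gamma)r}\le\sqrt{\phi r}+\gamma\sqrt r .$$

Hence $\phi\ge(1-2\gamma)^2\ge1-4\gamma$.

The top eigenvalue of $\overline{\mathcal J}$ is at least $\phi$, so every other eigenvalue is at most $1-\phi$. With $b=\langle\widehat P,P^*\rangle$, this implies $\phi\le b^2+1-\phi$. The matrix absolute value satisfies $\langle|\widehat P|,P^*\rangle\ge|b|\ge b^2$. Therefore

$$\big\||\widehat P|-P^*\big\|_F^2\le2-2b^2\le4(1-\phi).$$

Among all rank-$r$ projections divided by $\sqrt r$, the closest to $|\widehat P|$ is $\widehat\Pi/\sqrt r$. The triangle inequality now gives $\|\widehat\Pi-\Pi\|_F^2/r\le16(1-\phi)$. So $\operatorname{err}(\widehat\Pi)\le32\gamma=\varepsilon$. ∎

To prove Lemma 5.1, we first measure how badly a soft featurizer matches an environment. Fix $\mathcal J\succ0$. Its eigenvectors span $\mathbb S$, so $\Omega\succ0$. For $A\in\mathbb S$, let $L(A)\in\mathbb S$ be the unique solution of $\Omega L+L\Omega=2\Psi(A)$, and define the *mismatch*

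$$q(A)=\langle L(A),\Psi(A)\rangle=\operatorname{tr}\big(\Omega L(A)^2\big).$$

This is a positive semidefinite quadratic form in $A$. We write $q_t$ for the mismatch of $\mathcal J_t$.

**Lemma 5.2.** *We have $\|L(A)\|\le\|A\|$ and $q(A)\le\|A\|^2$. Moreover, for every $B\in\mathbb S$,*

$$q(A)\ge2\langle B,\Psi(A)\rangle-\operatorname{tr}(\Omega B^2).$$

*Proof.* Suppose $L(A)v=\lambda v$ with $v\neq0$. Then

$$|\lambda|\,v^\top\Omega v=|v^\top\Psi(A)v|=\big|\mathbb E_{\mathcal J}(Pv)^\top A(Pv)\big|\le\|A\|\,v^\top\Omega v .$$

This proves the first claim. The second follows from $\operatorname{tr}\Omega=1$. In the third, the difference between the two sides is $\operatorname{tr}(\Omega(B-L(A))^2)\ge0$. ∎

The next lemma is deterministic. It corresponds to the fact that IFM shrinks its subspace without losing the invariant features.

**Lemma 5.3.** *SFM makes at most $\frac{4d}{\gamma^2r}(2\log d+\eta T/2)$ dimension steps, and*

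$$\sum_{t=1}^Tq_t(\widehat\Delta_t)\le8\log d+2\eta T .$$

*Proof.* Let $\Phi=\operatorname{Tr}e^{\mathcal H}$, so that initially $\Phi\le d^2$. Suppose we add to $\mathcal H$ a self-adjoint $\mathcal X$ with $\|\mathcal X\|\le1$. By the Golden–Thompson inequality $\operatorname{Tr}e^{\mathcal H+\mathcal X}\le\operatorname{Tr}(e^{\mathcal H}e^{\mathcal X})$ and the bound $e^x\le1+x+x^2$ on $[-1,1]$, this multiplies $\Phi$ by at most

$$1+\operatorname{Tr}(\mathcal J\mathcal X)+\operatorname{Tr}(\mathcal J\mathcal X^2). \tag{5.1}$$

For a dimension step, put $h=\gamma/(2d)$ and note that $\mathcal D^2=d\mathcal D$. Apply (5.1) to $h\mathcal D$. The step multiplies $\Phi$ by at most

$$e^{-hr}\big(1+h(1+\gamma/2)(1-\gamma)r\big)\le e^{-hr\gamma/2}=e^{-\gamma^2r/(4d)} .$$

For a matching step, $\mathcal M_t$ is self-adjoint, and $\|\mathcal M_t\|\le1$ by Lemma 5.2. Furthermore,

$$\operatorname{Tr}(\mathcal J_t\mathcal M_t)=\langle L_t,\Psi(\widehat\Delta_t)\rangle=q_t(\widehat\Delta_t),$$

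$$\operatorname{Tr}(\mathcal J_t\mathcal M_t^2)\le\mathbb E_{\mathcal J_t}\|L_tP\widehat\Delta_t\|_F^2\le\mathbb E_{\mathcal J_t}\|L_tP\|_F^2=q_t(\widehat\Delta_t).$$

So this step multiplies $\Phi$ by at most $e^{-q_t(\widehat\Delta_t)/4}$.

In the other direction, $\Phi\ge\exp\langle P^*,\mathcal HP^*\rangle$. Dimension steps leave this exponent unchanged, because $(\operatorname{tr}P^*)^2=r$. By (2.2), a matching step changes it by

$$-\frac1{2r}\big\langle L_t,\Pi(\widehat\Delta_t-\Delta_t)\Pi\big\rangle\ge-\frac\eta2 .$$

Thus $\log\Phi$ can decrease by at most $2\log d+\eta T/2$ in total. Both claims follow. ∎

It remains to show that a fresh environment exposes spurious dimensions. The featurizer is fixed before that environment is drawn, so no union bound is needed and second moments suffice.

**Lemma 5.4.** *Under Assumption 3.1,*

$$\mathbb E\big[q_t(\Delta_t)\mid\mathcal F_{t-1}\big]\ge\frac{\sigma^2}{2d^2}(\operatorname{spu}\mathcal J_t)^2 .$$

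*Proof.* Condition on $\mathcal F_{t-1}$, which determines $\mathcal J_t$, and put $s=\operatorname{spu}\mathcal J_t$. Let $\{F_k\}$ be an orthonormal basis of $\Pi^\perp\mathbb S\Pi^\perp$. Write $q_t=\sum_j\langle A_j,\cdot\rangle^2$ and apply the assumption to each $A_j$. This gives

$$\mathbb E\,q_t(\Delta_t)\ge\frac{\sigma^2}d\sum_kq_t(F_k).$$

By (2.1),

$$\sum_kF_k^2=\frac{d-r+1}2\Pi^\perp\preceq\frac d2I,\qquad \sum_k\langle F_k,\Psi(F_k)\rangle=\frac12\mathbb E_{\mathcal J_t}\Big[\|\Pi^\perp P\Pi^\perp\|_F^2+\langle P,\Pi^\perp\rangle^2\Big]\ge\frac s2 .$$

Now use Lemma 5.2 with $A=F_k$ and $B=(s/d)F_k$, and sum over $k$:

$$\sum_kq_t(F_k)\ge\frac{s^2}d-\frac{s^2}{2d}=\frac{s^2}{2d}.\qquad∎$$

*Proof of Lemma 5.1.* Let $x_t=q_t(\Delta_t)\in[0,1]$ and $m_t=\mathbb E[x_t\mid\mathcal F_{t-1}]$. Since $e^{-x}\le1-x/2$ on $[0,1]$, iterated conditioning gives $\mathbb E\exp\sum_t(m_t/2-x_t)\le1$. By Markov's inequality, with probability at least $1-\delta$,

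$$\sum_tm_t\le2\sum_tx_t+2\log(1/\delta).$$

Lemma 5.2 gives $x_t\le2q_t(\widehat\Delta_t)+2\eta^2$. Combining this with Lemmas 5.3 and 5.4 and with $\eta\le2$, we obtain

$$\frac{\sigma^2}{2d^2}\sum_t(\operatorname{spu}\mathcal J_t)^2\le32\log(d/\delta)+16\eta T .$$

Finally, $(\operatorname{spu}\overline{\mathcal J})^2\le\frac1T\sum_t(\operatorname{spu}\mathcal J_t)^2$ by Jensen's inequality. ∎

## 6 Conclusion

A stationary subspace is generically determined by about $2d/r$ environments. We showed that, for constant diversity, it can be found efficiently from about $(d/r)^2$. Up to subpolynomial factors, this rate is optimal for $r\ge\sqrt d$ if the planted clique conjecture holds. For smaller $r$, our matching lower bound applies only to low-degree tests.

Our guarantees depend polynomially on $1/\sigma$, whereas linearization needs only genericity. We do not know whether this dependence is necessary. SFM also works with operators of order about $d^2/2$, and we have not evaluated it empirically. It would be useful to obtain the same guarantee using only $d\times d$ matrices.

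## A Proofs of the lower bounds

### A.1 Proof of Theorem 4.3

Consider a graph on $N+1$ vertices that may contain a planted clique of size $k+1$. We construct $N$ environments with $d=N\ell$ and $r=k\ell$.

**Parameters.** If $\alpha<1/2$, take $k=\lfloor N^\alpha\rfloor$ and $\ell=1$, so that $N=d$. If $\alpha\ge1/2$, take

$$\xi=c/8,\qquad k=\lfloor N^{1/2-\xi}\rfloor,\qquad \ell=\big\lceil N^{(\alpha-1/2+\xi)/(1-\alpha)}\big\rceil .$$

Then $N\ge(d/r)^{2-c}$ for large $N$, because $(1/2+\xi)(2-c)<1$. In both cases $r=d^{\alpha+o(1)}$ and $d=N^{O(1)}$. It therefore suffices to rule out algorithms that use $N$ environments.

**Construction.** Choose a vertex $v$ and label the others $1,\dots,N$. For $i<j$, call the pair $(i,j)$ *free* if $ij$ is a non-edge. Call $(i,i)$ free if $iv$ is a non-edge.

Let $p=1/(2N)$, and let $\mu$ be the law of $N$ independent Bernoulli$(p)$ bits. Since $\mu(\{0\})\ge1/2$, the measure $2\mu-\delta_0$ is a probability distribution. Give each free pair an independent bit string from this distribution, and give every other pair the zero string.

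A pair is *selected* in environment $e$ if its $e$-th bit is $1$. It is *kept* if it is selected and shares no index with another pair selected in that environment. Put

$$\Delta_e=\sum_{(i,j)\text{ kept in }e}\tfrac12\big(E_{ij}\otimes R_{eij}+E_{ji}\otimes R_{eij}^\top\big).$$

Here the $E_{ij}$ are matrix units and the $R_{eij}$ are independent uniform signed $\ell\times\ell$ permutation matrices. The summands act on disjoint coordinates, so $\|\Delta_e\|\le1$.

**The assumption holds.** Suppose the planted clique is $\{v\}\cup K$, and let $\Pi=\sum_{i\in K}E_{ii}\otimes I_\ell$. No pair inside $K$ is free, which gives (2.2). Every other pair is free independently with probability $1/2$, so its string has law $\mu$. Hence the $\Delta_e$ are i.i.d. given the clique.

Each pair not inside $K$ is kept with probability at least $p(1-p)^{2N}\ge1/(8N)$. Write $A_{ij}$ for the $\ell\times\ell$ blocks of $A\in\mathbb S$. The random signs remove all cross terms, so

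$$\mathbb E\langle A,\Delta_e\rangle^2=\sum_{i\le j}\Pr[(i,j)\text{ is kept}]\,\frac{\|A_{ij}\|_F^2}{\ell}\ge\frac{\|\Pi^\perp A\Pi^\perp\|_F^2}{16d}.$$

Thus Assumption 3.1 holds with $\sigma=1/4$.

**The test.** For each $v$, run the supposed algorithm on these environments. Let $w_i=\operatorname{tr}(\widehat\Pi_{ii})/\ell\in[0,1]$ and $U_v=\{i:w_i\ge1/4\}$. Since $\sum_iw_i=k$, we have $|U_v|\le4k$. Let $B$ be the $\pm1$ adjacency matrix of the graph, with zero diagonal. Accept if the principal submatrix of $B$ on some $U_v$ has norm at least $k/8$.

In the planted case, consider a clique vertex $v$. With probability at least $2/3$ the error is at most $1/2$, which means $\sum_{i\in K}w_i\ge k/2$. Then $|U_v\cap K|\ge k/4$, so the norm is at least $k/4-1$ and the test accepts.

In the null case, Hoeffding's inequality gives $\Pr[|x^\top Bx|\ge k/16]\le2e^{-k^2/1024}$ for each unit vector $x$. Take a union bound over all sets of at most $4k$ vertices and over a $1/4$-net for each. The acceptance probability is at most

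$$2\,(9(N+2))^{4k}e^{-k^2/1024}=o(1).$$

This contradicts the conjecture. ∎

### A.2 Proof of Theorem 4.4

Let $M'$ be an independent copy of $M$, and put $p_k=\operatorname{tr}((MM')^k)$. Note that $\operatorname{tr}M=0$ and $\|M\|_F^2=ad$.

**Lemma A.1.** *If positive integers $k_1,\dots,k_s$ have sum $n\le\sqrt d/2$, then $|\mathbb E\,p_{k_1}\cdots p_{k_s}|\le2(na)^n$.*

*Proof.* Fix $M$ and write $M'=OMO^\top$ with $O$ Haar orthogonal. Then $p_{k_1}\cdots p_{k_s}=\langle u,O^{\otimes2n}u'\rangle$, where $u,u'\in(\mathbb R^d)^{\otimes2n}$ are copies of $M^{\otimes n}$ with their indices permuted.

The operator $\mathbb E\,O^{\otimes2n}$ is the orthogonal projection onto the span of the tensors $\delta_\pi$. Here $\pi$ ranges over pairings of the $2n$ indices, and $\delta_\pi$ is the product of Kronecker deltas along $\pi$ (see Collins and Śniady, 2006). There are $(2n-1)!!\le n^n$ pairings.

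The Gram matrix of the $\delta_\pi$ has nonnegative entries and diagonal $d^n$. By Wick's formula for a standard Gaussian vector $g\in\mathbb R^d$, each row sums to

$$\mathbb E\|g\|^{2n}=d(d+2)\cdots(d+2n-2)\le e^{1/4}d^n .$$

By Gershgorin's theorem, its least eigenvalue is at least $d^n/2$.

Each $\langle u,\delta_\pi\rangle$ is a product of traces of powers of $M$, with exponents summing to $n$. We have $\operatorname{tr}M=0$ and $|\operatorname{tr}M^j|\le\|M\|_F^j$ for $j\ge2$. Hence $|\langle u,\delta_\pi\rangle|\le(ad)^{n/2}$, and the projection of $u$ has squared norm at most $2n^na^n$. The same holds for $u'$, and Cauchy–Schwarz completes the proof. ∎

*Proof of Theorem 4.4.* Multiply the data by $\sqrt d$, so that $\mathbb Q$ is standard Gaussian. Let $\{h_\nu\}$ be its orthonormal Hermite basis.

For a symmetric matrix $B\preceq I$, let $c_\nu(B)$ be the mean of $h_\nu$ under $N(0,I-B)$. The Hermite generating function $e^{\langle w,x\rangle-\|w\|^2/2}$ has mean $e^{-w^\top Bw/2}$ under this law. So $c_\nu$ vanishes for odd $|\nu|$, and is otherwise a homogeneous polynomial of degree $|\nu|/2$ in $B$.

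For small $B,B'$, Parseval's identity and a Gaussian integral give $\sum_\nu c_\nu(B)c_\nu(B')=\det(I-BB')^{-1/2}$. Comparing homogeneous parts yields the polynomial identity

$$\sum_{|\nu|=2j}c_\nu(B)c_\nu(B')=[z^j]\det(I-zBB')^{-1/2},$$

which therefore holds for all $B,B'\preceq I$. Apply it to the direct sums of $T$ copies of $\mathcal K$ and of $\mathcal K'(A)=M'AM'$. By Cauchy–Schwarz,

$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|^2\le\chi^2\operatorname{Var}_{\mathbb Q}f,\qquad \chi^2=\sum_{1\le j\le D/2}\mathbb E\,[z^j]\det(\mathrm{Id}-z\mathcal K\mathcal K')^{-T/2}.$$

By (2.1), $\operatorname{Tr}((\mathcal K\mathcal K')^k)=(p_k^2+p_{2k})/2$. Hence, as formal power series,

$$\det(\mathrm{Id}-z\mathcal K\mathcal K')^{-T/2}=\exp\Big(\frac T4\sum_{k\ge1}\frac{z^k}k(p_k^2+p_{2k})\Big).$$

The coefficient of $z^j$ is a nonnegative combination of products $p_{k_1}\cdots p_{k_s}$ with $\sum_ik_i=2j$. The weights sum to $[z^j](1-z)^{-T/2}\le T^j$.

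Since $a\le3r/(2d)$, the hypothesis gives $D^2a^2T\le1/4$. Lemma A.1 now shows that

$$\chi^2\le2\sum_{j\ge1}(D^2a^2T)^j\le4D^2a^2T\le9D^2(r/d)^2T.\qquad∎$$

## B A semidefinite program achieves exact recovery under Assumption 3.2

We search for a random matrix $P\in\mathbb S$, with expectation denoted $\mathbf E$, such that

$$\mathbf E(\operatorname{tr}P-r)^2=0,\qquad \mathbf EP^2=\mathbf EP,\qquad \mathbf E[P\otimes P]\succeq0,\qquad \mathbf E[P\Delta_eP]=0\ \text{ for all }e. \tag{B.1}$$

These constraints involve only the first two moments of $P$. Such moments are realizable exactly when the associated moment matrix is positive semidefinite. So (B.1) is a semidefinite program of polynomial size, and the constant $P=\Pi$ is feasible. We show that nothing else is.

**Lemma B.1.** *Define*

$$\mathcal E=\frac1T\sum_e\big(W_e\otimes\Delta_e-\mathbb E[W_e\otimes\Delta_e]\big),\qquad N=\frac1T\sum_e\big(W_e\Pi\Delta_e-\mathbb E[W_e\Pi\Delta_e]\big).$$

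*With probability at least $1-Ce^{-d}$, we have $\|\mathcal E\|+\|N\|\le C/\sqrt T$.*

*Proof.* We use a moment comparison in the manner of Haagerup and Thorbjørnsen (1999). Let $A_e\in\mathbb S$ be independent of the GOE matrices $G_1,\dots,G_T$, with $\mathbb E\|A_e\|^{2d}\le b^{2d}$. Then

$$\mathbb E\operatorname{tr}\Big(\sum_eG_e\otimes A_e\Big)^{2d}=\sum_{e_1,\dots,e_{2d}}\mathbb E\operatorname{tr}(G_{e_1}\cdots G_{e_{2d}})\ \mathbb E\operatorname{tr}(A_{e_1}\cdots A_{e_{2d}}).$$

The first factors are nonnegative and sum to $T^d\,\mathbb E\operatorname{tr}G_1^{2d}$. By Hölder's inequality, the second factors are at most $db^{2d}$ in absolute value. Gaussian concentration gives $\mathbb E\|G_1\|^{2d}\le C^{2d}$. Therefore

$$\Big(\mathbb E\Big\|\sum_eG_e\otimes A_e\Big\|^{2d}\Big)^{1/(2d)}\le Cb\sqrt T. \tag{B.2}$$

This applies directly to $A_e=\overline\Delta_e$.

For the quadratic term, take independent copies $G_e'$. The matrices $G_e^\pm=(G_e\pm G_e')/\sqrt2$ are independent GOE matrices, and

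$$G_e\otimes G_e-G_e'\otimes G_e'=G_e^+\otimes G_e^-+G_e^-\otimes G_e^+ .$$

By Jensen's inequality and (B.2), the bound $C\sqrt T$ also holds for $\sum_e(G_e\otimes G_e-\mathbb E[G_e\otimes G_e])$. Replacing $G_e$ by $W_e$ in one tensor factor subtracts a compression of the sum, so it at most doubles the norm. Markov's inequality now gives the claim for $\mathcal E$.

We split $N$ into its linear and quadratic parts. For unit vectors $x,y$, the variable $\frac1T\sum_ex^\top W_e\Pi\overline\Delta_ey$ is centered Gaussian with variance at most $1/(dT)$. A union bound over $1/4$-nets bounds the linear part by $C/\sqrt T$.

The matrix $\sum_eW_e\Pi W_e$ is a sum of $rT$ outer products of independent $N(0,\Pi^\perp/(2d))$ vectors. With probability at least $1-2e^{-d}$, the sample covariance of $n$ standard Gaussian vectors in dimension at most $d$ is within $C(\sqrt{d/n}+d/n)$ of the identity (Vershynin, 2018, Theorem 4.6.1). So the quadratic part has norm at most

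$$C\frac rd\Big(\sqrt{\frac d{rT}}+\frac d{rT}\Big)\le\frac{2C}{\sqrt T}.\qquad∎$$

*Proof of Theorem 4.2.* Work on the event of Lemma B.1, and let $P$ satisfy the first three constraints of (B.1). Put

$$Y=P-\Pi,\qquad u=\langle P,\Pi^\perp\rangle,\qquad s=\mathbf Eu .$$

Then $\operatorname{tr}P=r$ almost surely, $\langle P,\Pi\rangle=r-u$, and $\mathbf E\|P\|_F^2=r$. It follows that $\mathbf E\|Y\|_F^2=2s$.

Consider the symmetric bilinear form $\mathcal A(X,X')=\frac1T\sum_e\operatorname{tr}(W_eX\Delta_eX')$ on $\mathbb S$, and let $\mathcal A_0$ be its mean over the environments. By (2.1),

$$\mathcal A_0(P,P)=\frac\sigma{2d}\Big(r^2-(r-u)^2+\|P\|_F^2-\|\Pi P\Pi\|_F^2\Big)\ge\frac\sigma{2d}\big(ru+u(r-u)\big).$$

The third constraint gives $\mathbf E[u(r-u)]=\langle\mathbf E[P\otimes P],\Pi^\perp\otimes\Pi\rangle\ge0$. Hence $\mathbf E\mathcal A_0(P,P)\ge\sigma rs/(2d)$.

Now let $\mathcal A_1=\mathcal A-\mathcal A_0$. Then $\mathcal A_1(\Pi,X)=\operatorname{tr}(NX)$ and $|\mathcal A_1(Y,Y)|\le\|\mathcal E\|\,\|Y\|_F^2$. Since $\Pi W_e\Pi=\Pi\Delta_e\Pi=0$, we have $N=\Pi^\perp N\Pi^\perp$, and so $\mathcal A_1(\Pi,\Pi)=0$. Since $\mathbf EP=\mathbf EP^2\succeq0$, we also have $|\operatorname{tr}(N\,\mathbf EP)|\le\|N\|s$. Expanding $P=\Pi+Y$ yields

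$$|\mathbf E\mathcal A_1(P,P)|\le2(\|N\|+\|\mathcal E\|)s .$$

When $T\ge C(d/(\sigma r))^2$ with $C$ large enough, the right side is at most $\sigma rs/(4d)$. We conclude that

$$\mathbf E\|P-\Pi\|_F^2=2s\ \le\ \frac{8d}{\sigma r}\,\mathbf E\mathcal A(P,P)=\frac{8d}{\sigma r}\cdot\frac1T\sum_e\big\langle W_e,\mathbf E[P\Delta_eP]\big\rangle .$$

The last constraint of (B.1) makes the right side zero, so $P=\Pi$ almost surely. ∎
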